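# On the Query Cost of Reconstructing Training Data from Example-Based Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Example-based explanations justify a prediction by displaying the $k$ training points that influence it most. Shokri, Strobel and Zick showed that an attacker can use them to extract training data, with a guarantee of at most $n$ points in dimension $n$. We determine how far such attacks can be improved for well-specified logistic regression on $m=n^\alpha$ Gaussian points, with $\alpha>2$ and $k\le n$. We assume that the attacker knows the data distribution, and that the leave-one-out models are stored with finite precision in a specified range. Extracting the points of margin at most $s$ then takes
$$\max\{m/k,\ (m/n)^{\kappa(s)}\}^{1+o(1)}$$
adaptive queries, for an explicit function $\kappa$. It equals $1$ up to a model confidence of about 78.2%, and then grows without bound. The lower bound allows unlimited computation and approximate reconstruction. Thus, although every training point appears in its own explanation, any attack with polynomially many queries misses a constant fraction of the data. We also find the exact exponents for non-adaptive attacks, for queries of ordinary norm, and for linearized influence functions.

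## 1 Introduction

One way to explain a model's decision is to show the training records most responsible for it (Koh and Liang 2017). Each such explanation discloses data, so a provider needs to know how much a persistent user can collect.

Shokri, Strobel and Zick (2021) study this risk for logistic regression. Their attack repeatedly moves to a subspace in which the known points have no influence. It recovers nearly everything when features outnumber records, but it stops after about $n$ points. They call it optimal because some datasets have no further points that any query reveals.

That argument says little about typical datasets. There, their experiments show that sampled queries soon stop producing new records, and that unusual records are disclosed most readily. This leaves a question open: **does the saturation come from weak attacks, or does every attack face it?**

**Our Contributions.** We answer this question asymptotically for Gaussian features and logistic labels, with $m=n^\alpha$ records and $\alpha>2$. The attacker knows the distribution, and models are stored with finite precision (Section 2).

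We first show that every record in this setting is revealed by some query (Proposition 4.2). The difficulty lies entirely in finding that query.

Our main result is a **lower bound for all attacks, together with an attack that matches its exponent** (Theorem 3.1). The cost of a record depends on its margin $s$, the log-odds of its own label. For $k\le n$, and up to factors $n^{o(1)}$, the number of queries is:

| | Arbitrary queries | Queries of norm at most $2\sqrt n$ |
|---|---|---|
| Adaptive | $\max\{m/k,\ (m/n)^{\kappa(s)}\}$ | $\max\{m/k,\ (m/n)^{(1+e^s)^2}\}$ |
| Non-adaptive | $(m/k)^{\kappa(s)}$ | $(m/k)^{(1+e^s)^2}$ |

The function $\kappa$ is defined in Section 3. So the guarantee of $n$ points can be raised to any fixed fraction below one of all $m$ points, using polynomially many queries. However, **the degree of the polynomial must diverge as that fraction approaches one**.

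The main obstacle to a lower bound is that every leave-one-out model depends on every record, including those not yet disclosed. We show that at our precision this dependence can be described with $m^{1-c}$ bits in total, for some $c>0$. That is too little to guide the attacker to a constant fraction of the records.

For linearized influence functions, we obtain the corresponding results at every sufficiently fine polynomial precision (Section 7).

## 2 Background and Preliminaries

Fix $\alpha>2$, $\beta\in[0,1]$ and $\gamma>0$, and let $n\to\infty$. Put $m=\lfloor n^\alpha\rfloor$, and let $1\le k\le n$ with $k=n^{\beta+o(1)}$. The positive constants $c,C$ may depend on fixed parameters and change between lines. *With high probability* (w.h.p.) means with probability $1-o(1)$. A probability is *negligible* if it is eventually smaller than every fixed power of $1/n$. Write
$$\sigma(s)=\frac1{1+e^{-s}},\qquad \rho(s)=1-\sigma(s),\qquad f(s)=s\rho(s).$$

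The training points $(x_i,\ell_i)$ are independent. We take $x_i\sim N(0,I_n)$ and $\Pr[\ell_i=\pm1\mid x_i]=\sigma(\pm\theta^*\cdot x_i)$, where $\|\theta^*\|=\gamma$. The *margin* of point $i$ is $s_i=\ell_i\,\theta^*\cdot x_i$, and its *confidence* is $\sigma(s_i)$.

To include an intercept, regard $\mathbb R^n$ as a subspace of $\mathbb R^{n+1}$, with remaining basis vector $e_0$. Let $Z$ be the orthogonal complement of $\theta^*$ in $\mathbb R^n$, and decompose
$$u_i:=\ell_i(x_i+e_0)=s_i\theta^*/\gamma^2+z_i+\ell_ie_0,\qquad z_i\in Z.$$
The variables $s_i,z_i,\ell_i$ are independent. The vector $z_i$ is standard Gaussian in $Z$, and $\ell_i$ is uniform. The density of $s_i$ is $2\sigma(s)$ times that of $N(0,\gamma^2)$.

### 2.1 Example-Based Explanations

Let $F(\vartheta)=\sum_j\log(1+e^{-u_j\cdot\vartheta})$, and let $F_i$ be the same sum without term $i$. Denote their minimizers by $\hat\theta$ and $\hat\theta_i$, with the value $0$ if there is no unique minimizer.

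The provider stores rounded versions $\theta$ and $\theta_i$. It rounds to the grid $\xi+\eta\mathbb Z^{n+1}$, whose offset $\xi$ is uniform, public and independent of the data. Let $p\ge2$ be the largest integer strictly below $\alpha$. We assume
$$\eta=n^{-h},\qquad \alpha+\tfrac12<h<p\left(\alpha-\tfrac12\right)-\tfrac12. \tag{1}$$
This range is nonempty for every $\alpha>2$. The first inequality makes rounding errors much smaller than the effect of deleting a point. The second is used only in the lower bound.

As in Shokri et al., the influence of point $i$ on a query $y\in\mathbb R^n$ is
$$I_y(i)=\sigma\big(\theta\cdot(y+e_0)\big)-\sigma\big(\theta_i\cdot(y+e_0)\big).$$
The query *reveals* the $k$ labeled points with the largest $|I_y(i)|$, along with their indices and influences. Ties are broken by index.

### 2.2 Dataset Reconstruction Attacks

The attacker knows the distribution, including $\theta^*$. An *adaptive* attacker is given $\theta$ and chooses each query after seeing the previous answers. A *static* attacker fixes all queries before seeing anything that depends on the data. Queries are either *unrestricted* or *bounded*, meaning $\|y\|\le2\sqrt n$. Genuine datapoints are bounded w.h.p.

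After querying, the attacker may output polynomially many nonzero guesses in $\mathbb R^n$. Point $i$ is *located* if it was revealed, or if some guess has absolute cosine at least $n^{-1/3}$ with $x_i$. Our attack reveals points exactly, while our lower bound rules out even locating them.

## 3 Bounds on the Number of Recoverable Points

Put $\psi(s)=1+e^{-s}-s$. Then
$$\rho'=-\rho(1-\rho),\qquad f'=\rho(1-\rho)\psi. \tag{2}$$
The function $\psi$ is strictly decreasing, and its zero is $s^*\approx1.2785$. Hence $f$ increases up to $s^*$ and then decreases to $0$. Every $s>s^*$ therefore has a unique *twin* $\bar s\in(0,s^*)$ with $f(\bar s)=f(s)$. Define
$$\kappa(s)=\begin{cases}1,&s\le s^*,\\[2pt] \big(\rho(\bar s)/\rho(s)\big)^2=(s/\bar s)^2,&s>s^*.\end{cases}$$

Let $K=\kappa$ for unrestricted queries and $K=\rho^{-2}$ for bounded queries. The threshold confidence is $\sigma(s^*)\approx0.782$, whatever the values of $\alpha,\beta,\gamma$. Some rounded values follow.

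| Confidence $\sigma(s)$ | 0.50 | 0.75 | 0.80 | 0.85 | 0.90 | 0.95 |
|---|---|---|---|---|---|---|
| $K(s)$, unrestricted | 1 | 1 | 1.39 | 3.71 | 12.0 | 67.7 |
| $K(s)$, bounded | 4 | 16 | 25 | 44.4 | 100 | 400 |

Finally, set
$$q^*(s)=\begin{cases}\max\{\alpha-\beta,\ (\alpha-1)K(s)\}&\text{for adaptive attackers},\\ (\alpha-\beta)K(s)&\text{for static attackers}.\end{cases}$$

**Theorem 3.1.** *Assume the setting of Section 2, including (1). Fix one of the four attacker types, a margin $s_0\in\mathbb R$, and $q>0$.*

*(a) If $q<q^*(s_0)$, there is $c>0$ such that every attacker making at most $n^q$ queries locates, w.h.p., at most $m^{1-c}$ of the points with margin at least $s_0$.*

*(b) If $q>q^*(s_0)$, there is an attacker making at most $n^q$ queries that reveals, w.h.p., every point with margin at most $s_0$.*

**Corollary 3.2.** *In the same setting, let $q\ne\alpha-\beta$. The optimal limiting fraction of the training set that can be revealed, or located, with $n^q$ queries is $\Pr[q^*(s_1)<q]$. This is less than $1$ for every $q$, and tends to $1$ as $q\to\infty$.*

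*Proof.* The function $q^*$ is continuous, nondecreasing and unbounded. Its infimum is $\alpha-\beta$, and it is strictly increasing wherever it exceeds that value. For $q>\alpha-\beta$, apply the theorem just above and just below the solution of $q^*(s)=q$. For $q<\alpha-\beta$, apply (a) with arbitrarily negative $s_0$. The claims follow from the law of large numbers, since $s_1$ has an everywhere positive density. ∎

## 4 Analysis of the Sources of Leakage

### 4.1 The Effect of Deleting One Point

Let $A=\mathbb E[\sigma'(s_1)u_1u_1^\top]$. Since $\sigma'$ is even, $A$ acts as one positive constant on $\theta^*$ and as another on $Z\oplus\mathbb Re_0$. Both constants depend only on $\gamma$. Put $v_i=mA(\theta-\theta_i)$ and $\mu_n=\sqrt{n\log n/m}$.

The next lemma is a uniform version of the classical deletion formula (Pregibon 1981).

**Lemma 4.1.** *W.h.p., $\max_i\|v_i-\rho(s_i)u_i\|=o(1)$.*

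*Proof.* Gaussian tail bounds give, w.h.p. and for all $i$,
$$\sqrt n/2\le\|x_i\|\le\|u_i\|\le2\sqrt n,\qquad |s_i|\le C\sqrt{\log n}. \tag{3}$$
Also, w.h.p., for $l\in\{3,p+1\}$ and all $v$,
$$\sum_j|u_j\cdot v|^l\le Cm\|v\|^l. \tag{4}$$
To see this, fix a unit vector $v$. The $l$-th root of the left side is a 1-Lipschitz function of the Gaussian features, with mean at most $Cm^{1/l}$. Gaussian concentration and a $\frac12$-net of size $5^{n+1}$ bound its supremum by $C(m^{1/l}+\sqrt n)$. The first term dominates because $l<2\alpha$.

The gradient $\nabla F(\theta^*)$ is a sum of independent centered vectors, so $\|\nabla F(\theta^*)\|\le m\mu_n$ w.h.p. by Chebyshev's inequality.

For the Hessian we use the following fact (Vershynin 2012, Remark 5.40). The empirical second moment matrix of $m\ge n$ i.i.d. vectors in $\mathbb R^{n+1}$ with bounded subgaussian norm is w.h.p. within $C\sqrt{n/m}$ of its mean in operator norm. Apply this to $\sqrt{\sigma'(s_j)}\,u_j$. Together with (4) for $l=3$ and Hölder's inequality, it gives
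$$\|\nabla^2F(\vartheta)/m-A\|\le C(\mu_n+\|\vartheta-\theta^*\|)\quad\text{for all }\vartheta. \tag{5}$$

Deleting a point changes the gradient by at most $2\sqrt n$ and the Hessian by at most $n$. Thus $F$ and all the $F_i$ are $cm$-strongly convex on a ball of constant radius around $\theta^*$. By convexity, they have unique global minimizers, all within $C\mu_n$ of $\theta^*$.

We have $\nabla F(\hat\theta)=0$ and $\nabla F(\hat\theta_i)=-\rho(u_i\cdot\hat\theta_i)u_i$. Integrating (5) along the segment between these points yields
$$\|\hat\theta-\hat\theta_i\|\le C\sqrt n/m,\qquad \|mA(\hat\theta-\hat\theta_i)-\rho(u_i\cdot\hat\theta_i)u_i\|\le C\mu_n\sqrt n. \tag{6}$$
Since $\hat\theta_i$ is independent of $u_i$, w.h.p. every $i$ satisfies
$$|u_i\cdot\hat\theta_i-s_i|\le C\mu_n\sqrt{\log n}. \tag{7}$$
Including rounding, the total error is at most $C(n\log n/\sqrt m+m\eta\sqrt n)=o(1)$. ∎

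For a query $y$, put
$$w=(mA)^{-1}(y+e_0),\qquad T=\theta\cdot(y+e_0),\qquad d_i=v_i\cdot w.$$
Then $I_y(i)=\sigma(T)-\sigma(T-d_i)$. We use three facts about the ranking.

**(R1)** On each side of zero, $|I_y(i)|$ is strictly increasing in $|d_i|$.

**(R2)** Uniformly over bounded queries and over $i$, we have $|I_y(i)|=(1+o(1))\sigma'(T)|d_i|$. This holds because $|d_i|\le Cn/m$ and $|(\log\sigma')'|\le1$.

**(R3)** If $T\ge2$ and $d_i\ge2$, then $i$ outranks every $j$ with $d_j<d_i$. For $d_j\ge0$ this is (R1). For $d_j<0$ we have $|I_y(j)|<\sigma(-T)<\sigma(2-T)-\sigma(-T)\le|I_y(i)|$.

**Proposition 4.2.** *W.h.p., every training point $i$ is the most influential point for the query $x_i$.*

*Proof.* This query is bounded, and $w$ is proportional to $A^{-1}u_i$. Lemma 4.1 and (3) give $|v_i\cdot A^{-1}u_i|\ge n^{1-o(1)}$. By Lemma 4.1 and the independence of $u_i$ and $u_j$, w.h.p. $|v_j\cdot A^{-1}u_i|\le C\sqrt{n\log n}$ for all $j\ne i$. Apply (R2). ∎

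### 4.2 Leakage Through the Other Points' Models

A *summary* consists of a vector in $\mathbb R^{n+1}$ and measurable maps $V_1,\dots,V_m:\mathbb R^{n+1}\to\mathbb R^{n+1}$. It is *correct* if its vector is $\theta$ and $V_i(u_i)=\theta_i$ for every $i$.

**Lemma 4.3.** *There is a family $\mathcal S$ of at most $\exp(m^{1-c})$ summaries, depending on $\xi$ but not on the data, that contains a correct summary w.h.p.*

*Proof.* Work on the events in the proof of Lemma 4.1. Round $\hat\theta$ to a point $\tilde\theta\in m^{-2}\mathbb Z^{n+1}$. By (6), all $\hat\theta_i$ lie in a ball $\mathcal B$ of radius $R=C\sqrt n/m$ around $\tilde\theta$.

Let $P$ be the degree-$p$ Taylor polynomial of $F$ at $\tilde\theta$, with coefficients rounded to multiples of $m^{-p}$. The $(p+1)$-st derivative of the logistic loss is bounded. Hölder's inequality and (4) therefore give
$$\sup_{\mathcal B}\|\nabla F-\nabla P\|\le CmR^p+Cn^pm^{-p}\le CmR^p.$$

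For any $u$, let $\Psi(u)$ be the lexicographically first minimizer of
$$\|\nabla P(\vartheta)+\rho(u\cdot\vartheta)u\|\quad\text{over }\vartheta\in\mathcal B.$$
Recall that $\nabla F_i(\vartheta)=\nabla F(\vartheta)+\rho(u_i\cdot\vartheta)u_i$. For $u=u_i$, the choice $\vartheta=\hat\theta_i$ thus has value at most $CmR^p$. It follows that $\|\nabla F_i(\Psi(u_i))\|\le CmR^p$, and strong convexity gives
$$\|\Psi(u_i)-\hat\theta_i\|\le CR^p.$$

Neither of these two vectors depends on $\xi$. Two numbers at distance $\Delta$ are rounded differently by a uniformly shifted grid with probability at most $\Delta/\eta$. Summed over all $i$, the expected number of coordinates in which $\Psi(u_i)$ and $\hat\theta_i$ round differently is therefore at most
$$Cm\sqrt n\,R^p/\eta\le Cm\,n^{h+1/2-p(\alpha-1/2)}.$$
By (1) and Markov's inequality, w.h.p. there are at most $m^{1-c}$ such discrepancies. Each equals $\pm\eta$, since $R^p=o(\eta)$.

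Now record $\theta$, $\tilde\theta$, $P$ and the list of discrepancies. Let $V_i$ round $\Psi$ and then apply the corrections listed for $i$. This summary is correct. The polynomial has $O(n^p)$ coefficients of polynomial size, so the record takes $O((n^p+m^{1-c})\log n)$ bits. Since $p<\alpha$, the claim follows after decreasing $c$. ∎

### 4.3 How Uncertain Points Hide Confident Ones

Let $\omega(y)$ be the unit vector along the projection of $y$ onto $Z$. If that projection vanishes, use any fixed unit vector of $Z$. Put $L=\alpha-1$ in the adaptive case and $L=\alpha-\beta$ in the static case, and let $\Lambda=\sqrt{2L\log n}$.

**Lemma 4.4.** *Suppose $K(s_0)>1$, fix $\varepsilon\in(0,1)$, and set $\tau=(1-\varepsilon)\sqrt{K(s_0)}\,\Lambda$. W.h.p., whenever a query $y$ reveals a point $i$ with $s_i\ge s_0$,*
$$|z_i\cdot\omega(y)|\ge\tau.$$
*In the adaptive case this holds for all allowed queries at once. In the static case it holds for any fixed list of polynomially many allowed queries.*

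*Proof.* Fix a nondegenerate interval $J$ and $\delta\in(0,1)$. We claim that w.h.p., for each relevant direction $\omega=\pm\omega(y)$ and each label, at least $k$ points with that label satisfy
$$s_j\in J,\qquad z_j\cdot\omega\ge(1-\delta)\Lambda. \tag{8}$$
For fixed $\omega$, the count is binomial with mean $n^{\alpha-(1-\delta)^2L+o(1)}$, even if we raise the threshold by $1$.

- In the static case this mean is at least $kn^c$, so a Chernoff bound and a union bound suffice.
- In the adaptive case it is at least $n^{1+c}$. The failure probability $\exp(-n^{1+c}/8)$ permits a union bound over a $1/(2\sqrt n)$-net, which has size $e^{O(n\log n)}$. By (3), the claim extends to all unit vectors.

We call the points in (8) *blockers*. Write $w=a\theta^*+ge_0+\nu\omega$ with $\nu\ge0$, and put $N=|a|+|g|+\nu>0$. Lemma 4.1 gives, uniformly,
$$d_j=af(s_j)+\rho(s_j)(g\ell_j+\nu z_j\cdot\omega)+o(N). \tag{9}$$
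Suppose that $i$ is revealed although $s_i\ge s_0$ and $|z_i\cdot\omega|<\tau$.

*Unrestricted queries.* Here $s_0>s^*$. By (R1), after replacing $w$ with $-w$ if necessary, fewer than $k$ points have $d_j>d_i$.

Choose a closed interval $J_+\subset(\bar s_0,s^*)$ near $\bar s_0$, and $\delta$ small, so that
$$(1-\delta)\rho(s)\ge(1-\varepsilon/2)\rho(\bar s_0)\quad\text{on }J_+.$$
The same inequality holds on $J_-=[-2,-1]$. Take $k$ blockers with $g\ell_j=|g|$, using $J_+$ if $a\ge0$ and $J_-$ otherwise.

We have $0<f(s_i)\le f(s_0)$, while $f\ge f(s_0)+c$ on $J_+$ and $f\le-c$ on $J_-$. Comparing the three terms of (9),
$$\begin{aligned}
a\,(f(s_j)-f(s_i))&\ge c|a|,\\
g\,(\rho(s_j)\ell_j-\rho(s_i)\ell_i)&\ge(\rho(s^*)-\rho(s_0))\,|g|,\\
\nu\,(\rho(s_j)z_j\cdot\omega-\rho(s_i)z_i\cdot\omega)&\ge(\varepsilon/2)\rho(\bar s_0)\Lambda\nu.
\end{aligned}$$
So $d_j-d_i\ge cN-o(N)>0$ for all $k$ blockers, a contradiction.

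*Bounded queries.* Changing the sign of $w$ preserves every $|d_j|$, so assume $a\le0$. Take $k$ blockers with $g\ell_j=|g|$ from $J=[-D-1,-D]$. By (9),
$$\begin{aligned}
|d_j|&\ge\rho(-D)\big(D|a|+|g|+(1-\delta)\Lambda\nu\big)-o(N),\\
|d_i|&\le\max(|s_0|,1)\,|a|+\rho(s_0)|g|+(1-\varepsilon)\Lambda\nu+o(N).
\end{aligned}$$
For a large constant $D$ and small $\delta$, each coefficient in the first line exceeds its counterpart by a constant factor greater than $1$. By (R2), all $k$ blockers outrank $i$, a contradiction. ∎

## 5 Privacy Analysis of Arbitrary Attacks

*Proof of Theorem 3.1(a).* Condition on the attacker's random choices and on $\xi$. We distinguish two cases.

**Case 1: $q\ge\alpha-\beta$.** Then $q<LK(s_0)$ and $K(s_0)>1$. Choose $\varepsilon$ with $q<(1-\varepsilon)^2LK(s_0)$, and take $\tau$ from Lemma 4.4.

Call $i$ *hard* if $s_i\ge s_0$. Condition also on all margins, all labels, and all points that are not hard. The hard $z_i$ remain independent standard Gaussians.

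For each fixed summary in $\mathcal S$, correct or not, run the attacker against the following simulator.

1. Use the summary's vector in place of $\theta$.
2. On query $y$, *expose* every hard point with $|z_i\cdot\omega(y)|\ge\tau$.
3. Answer with the top $k$ among the points that are not hard or have been exposed. Compute their influences from the models $V_i(u_i)$.
4. For each final guess $x'$, expose every hard point with $|z_i\cdot\omega(x')|\ge\log n$.

Each query or guess tests the unexposed points against a set determined by the past. Let $\pi_t$ be the Gaussian measure of the $t$-th set. A query has $\pi_t\le2e^{-\tau^2/2}$, and a guess has negligible $\pi_t$. By the choice of $\varepsilon$, we have $\sum_t\pi_t\le\pi:=n^{-c}$.

The simulator's history constrains each unexposed $z_i$ only by requiring it to avoid the earlier sets. Given the history, these vectors are therefore independent, and each is exposed at step $t$ with probability at most $\pi_t/(1-\pi)\le2\pi_t$. If $H$ is the total number of exposed points, iterated conditioning gives
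$$\mathbb E\,e^{H}\le\exp\big(2(e-1)\pi m\big)\le e^{4\pi m}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-n}$, *every* summary has
$$H\le4\pi m+\log|\mathcal S|+n\le m^{1-c}.$$

Now remove the conditioning. W.h.p., $\mathcal S$ contains a correct summary and the conclusion of Lemma 4.4 holds. For that summary, the simulated and real interactions coincide, by induction on the queries. Indeed, the true top $k$ are always among the points that the simulator ranks, and it computes their influences correctly.

Hence every revealed hard point is exposed. An unexposed hard point satisfies $|x_i\cdot x'|/\|x'\|\le|s_i|/\gamma+\log n$ for each guess $x'$. By (3), its cosine with $x'$ is $O(\log n/\sqrt n)$, so it is not located.

**Case 2: $q<\alpha-\beta$.** At most $kn^q\le m^{1-c}$ points are revealed. There are at most $\exp(m^{1-c})$ pairs consisting of a summary and a sequence of returned indices.

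For a fixed pair, feed the attacker the listed points, with influences computed from the summary. Its guesses are then independent of the unlisted points. Given the guesses, each unlisted point is located independently, with negligible probability. The same exponential moment bound and a union bound over the pairs finish the proof. ∎

## 6 Attack Based on Cancelling Revealed Points

The attack has two ingredients. It tilts a random query along $\theta^*$ to favor a chosen margin. It also cancels the influence of the known points that would dominate that query. The second step adapts the subspace idea of Shokri et al. We cancel a fresh set of fewer than $n$ points for each query, so the dimensions are never used up.

### 6.1 The Algorithm

For $r<s^*$ let $b(r)=1/\psi(r)$, which is positive and increasing. By (2), the derivative of $b(r)f+\rho$ changes sign once, from positive to negative at $r$. Thus
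$$b(r)f(s)+\rho(s)\le b(r)f(r)+\rho(r)\quad\text{for all }s. \tag{10}$$
When $K(t)>1$, put $B(t)=b(\bar t)$ for unrestricted queries and $B(t)=0$ for bounded queries. In both cases $B$ is nonincreasing, and
$$B(t)f(s)+\rho(s)\le B(t)f(t)+\sqrt{K(t)}\,\rho(t)\quad\text{for all }s. \tag{11}$$

Let $q>q^*(s_0)$. By continuity we may increase $s_0$, preserving this inequality, so that $K(s_0)>1$. Choose $\varepsilon\in(0,\frac14)$ and $q'$ with $(1+\varepsilon)^6q^*(s_0)<q'<q$. Set
$$\lambda_0=(1+\varepsilon)\sqrt{2(\alpha-\beta)\log n},\qquad \lambda=(1+\varepsilon)\sqrt{2(\alpha-1)\log n}\le\lambda_0.$$

- The static attack has one round. It uses $t_0=s_0$ and $\lambda_*=(1+\varepsilon)\sqrt{K(s_0)}\,\lambda_0$.
- The adaptive attack uses a fixed finite sequence $t_0<t_1<\cdots$ ending at $s_0$. We require $1<\sqrt{K(t_0)}\le1+\varepsilon$ and increments of at most $\varepsilon\rho(s_0)/(B(t_0)+1)$. Here $\lambda_*=(1+\varepsilon)^2\max\{\lambda_0,\sqrt{K(s_0)}\,\lambda\}$.

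In both cases,
$$\lambda_*\ge(1+\varepsilon)\sqrt{K(t_0)}\,\lambda_0,\qquad e^{-\lambda_*^2/2}\ge n^{-q'+c}. \tag{12}$$

**Algorithm 1.** In round $j=0,1,\dots$, repeat the following $\lceil n^{q'}\rceil$ times.

1. Draw $\omega_0\sim N(0,I_Z/(n-1))$, and write $X_l=z_l\cdot\omega_0$.
2. In round $0$, let $\mathcal C=\emptyset$. In later rounds, let $\mathcal C$ consist of the revealed points with $s_l\le t_{j-1}$ and $|X_l|>\lambda$. Put
$$\omega=\omega_0-\frac1{n-1}\sum_{l\in\mathcal C}X_lz_l.$$
If $\|\omega\|>2$, skip this repetition.
3. For bounded queries, set $a=0$ and query $y=\sqrt n\,\omega$.
4. For unrestricted queries, query $y=mA(a\theta^*+\omega)$. In round $0$, try every positive multiple $a$ of $1/\log n$ up to $B(t_0)\lambda_0+1$. In later rounds, use $a=B(t_j)\lambda$.

The number of rounds is constant, so there are at most $n^q$ queries for large $n$.

### 6.2 Analysis

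We analyze the *ideal* algorithm, which forms $\mathcal C$ from all training points with $s_l\le t_{j-1}$. We will show that w.h.p. it has revealed every point of margin at most $t_j$ by the end of round $j$. On that event, induction shows that it coincides with Algorithm 1.

**Lemma 6.1.** *In one repetition of the ideal algorithm, except with negligible probability over the data and $\omega_0$, we have $\|\omega\|\le2$ and*
$$\big|z_l\cdot\omega-X_l\mathbf 1\{l\notin\mathcal C\}\big|\le1\quad\text{for all }l.$$

*Proof.* Each estimate below fails with negligible probability. We have $\|\omega_0\|=1+o(1)$, and for all $l$ both $|X_l|\le\log n$ and $\|z_l\|^2/(n-1)=1+O(n^{-1/3})$.

Given $\omega_0$, the size of $\mathcal C$ is binomial with mean at most $n^{\alpha-(1+\varepsilon)^2(\alpha-1)+o(1)}\le n^{1-2\varepsilon}$. Thus $|\mathcal C|\le n^{1-\varepsilon}$, and
$$W:=\sum_{l\in\mathcal C}X_l^2\le n^{1-\varepsilon}\log^2n.$$
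Given $\omega_0$ and all $(s_l,X_l)$, the components of the $z_l$ orthogonal to $\omega_0$ are independent standard Gaussians. Consequently,
$$\Big\|\sum_{l\in\mathcal C}X_lz_l\Big\|\le2W+2\sqrt{Wn},$$
which gives $\|\omega\|\le2$.

It follows that every vector $\zeta_l=\frac1{n-1}\sum_{i\in\mathcal C\setminus\{l\}}X_iz_i$ has norm at most $n^{-\varepsilon/3}$. Since $\zeta_l$ is a function of $\omega_0$ and the other points, it is independent of $z_l$. So $|z_l\cdot\zeta_l|\le\|\zeta_l\|\log n=o(1)$. The lemma now follows from
$$z_l\cdot\omega=X_l-\mathbf 1\{l\in\mathcal C\}\,X_l\frac{\|z_l\|^2}{n-1}-z_l\cdot\zeta_l.\qquad∎$$

*Proof of Theorem 3.1(b).* Call a repetition *good for $i$* if three conditions hold:

- the conclusion of Lemma 6.1 holds;
- $X_i\in[\lambda_*,\lambda_*+1]$;
- fewer than $k$ other points have $|X_l|>\lambda_0$.

We show that good repetitions occur, and then that they reveal the intended points.

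**Good repetitions occur.** W.h.p. the data satisfy $\|z_l\|^2=(1+o(1))n$ and $|z_i\cdot z_l|\le C\sqrt{n\log n}$ for all $i\ne l$. By Markov's inequality, w.h.p. the failure probability in Lemma 6.1 is still negligible conditional on the data. Fix such data.

The second condition has probability $e^{-\lambda_*^2/2}n^{o(1)}$. Given any such value of $X_i$, each other $X_l$ is Gaussian with mean $o(1)$ and variance $1+o(1)$. The expected number with $|X_l|>\lambda_0$ is then
$$n^{\alpha-(1+\varepsilon)^2(\alpha-\beta)+o(1)}=o(k).$$
By Markov's inequality and (12), a repetition is good for $i$ with probability at least $n^{-q'+c}$. Hence w.h.p. every round has a good repetition for every $i$.

**A criterion for outranking.** Put $G_l=af(s_l)+\rho(s_l)|z_l\cdot\omega|$. Suppose that $z_i\cdot\omega>0$ and that, for some positive $M=\Theta(\sqrt{\log n})$,
$$G_l\le M,\qquad G_i\ge M+c\sqrt{\log n}. \tag{13}$$
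We claim that $i$ then outranks $l$.

For bounded queries, $w$ is proportional to $\omega+n^{-1/2}e_0$, so the claim follows from Lemma 4.1 and (R2).

For unrestricted queries, $w=a\theta^*+\omega+O(1/m)e_0$, with $1/\log n\le a\le C\sqrt{\log n}$. Lemma 4.1 gives $d_i>\max(d_l,2)$. Moreover,
$$T\ge m\big(ca-C\mu_n(a+1)\big)-1\ge2,$$
so (R3) applies.

It remains to check (13), in a good repetition for $i$, for every $l\ne i$ with $|X_l|\le\lambda_0$. This places $i$ in the top $k$.

**Round $0$.** Let $s_i\le t_0$. For bounded queries take $M=\lambda_0$. Then $G_l\le M$, and (12) gives $G_i\ge(1+\varepsilon)\lambda_0$.

For unrestricted queries let $r=\min(s_i,\bar t_0)$. Then $f(s_i)\ge f(r)$ and $\rho(r)\le\sqrt{K(t_0)}\,\rho(s_i)$. One of the values of $a$ is within $1/\log n$ of $b(r)\lambda_0$. By (3), this discrepancy changes each $G_l$ by $o(1)$. Take
$$M=\lambda_0\big(b(r)f(r)+\rho(r)\big)+1.$$
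Inequality (10) gives $G_l\le M$. At $s=0$, it also gives $M\ge\lambda_0/2$. By (12), $G_i\ge M+\varepsilon\rho(s^*)\lambda_0-2$, as required.

**Round $j\ge1$.** Write $t=t_{j-1}$ and $t'=t_j$, and let $t<s_i\le t'$. Take
$$M=af(t')+\rho(t')\lambda_*/(1+\varepsilon)+1.$$
If $s_l\le t$, cancellation ensures $|z_l\cdot\omega|\le\lambda+1$. By (11),
$$G_l\le af(t')+\sqrt{K(t')}\,\rho(t')\lambda+1\le M.$$

Now let $s_l>t$. Either $a=0$, or $t>s^*$ and $f$ is decreasing and 1-Lipschitz on $[t,\infty)$. Also $a\le B(t_0)\lambda_0$, and $\rho$ is decreasing and 1-Lipschitz. The bound on $t'-t$ gives
$$G_l\le af(t)+\rho(t)\lambda_0+1\le af(t')+(1+\varepsilon)\rho(t')\lambda_0+1\le M.$$

Finally, $i\notin\mathcal C$, so $G_i\ge af(t')+\rho(t')\lambda_*-1\ge M+c\sqrt{\log n}$. This proves (13). ∎

The proof did not use Lemma 4.3, so the attack also works when the models are not rounded.

## 7 Results for Linearized Influence Functions

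Koh and Liang avoid retraining by using a first-order formula. Suppose that the provider stores $\theta$ and a matrix $Q$, obtained by rounding $\hat\theta$ and $\nabla^2F(\hat\theta)^{-1}$ entrywise to multiples of $n^{-h}$. For a query $y$ with a user-chosen label $\ell$, the estimated increase in loss from deleting point $i$ is
$$\ell\,\rho(u_i\cdot\theta)\,(y+e_0)^\top Qu_i,$$
up to a positive factor that depends only on $\theta$ and the query.

**Theorem 7.1.** *Keep the data model of Section 2, use this influence, and replace (1) by any fixed $h>\alpha+3/2$. Then Theorem 3.1 and Corollary 3.2 hold, for bounded and unrestricted queries alike, with*

- *$K=\rho^{-2}$ if points are ranked by absolute influence;*
- *$K=\kappa$ if points are ranked by signed influence.*

*Proof.* Define $\theta_i=\theta-\rho(u_i\cdot\theta)Qu_i$, so that the displayed influence is $\ell d_i$. By (5),
$$\|mAQ-I\|\le C(\mu_n+mn^{1-h})=o(n^{-1/2}).$$
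By (6) and (7), $|u_i\cdot\theta-s_i|=o(n^{-1/2})$. Hence Lemma 4.1 holds. Lemma 4.3 holds because the pair $(\theta,Q)$ determines a correct summary and takes $O(n^2\log n)$ bits.

Absolute ranking orders points by $|d_i|$ for every query, so the arguments for bounded queries apply at every norm. Signed ranking orders them by $\pm d_i$, which is all that the unrestricted arguments needed from (R1) and (R3).

Finally, for signed ranking, rescale each unrestricted query of Algorithm 1 to norm $\sqrt n$ and use $\ell=1$. Then $w$ is a positive multiple of $a\theta^*+\omega+o(1)e_0$, so criterion (13) remains valid. ∎

## 8 Broader Impact

In the setting we analyze, a limit on queries protects records unevenly. Confidently fitted records are expensive to extract, while poorly fitted ones are cheap. This supports the concern of Shokri et al. that people whom a model fits badly bear more of the privacy risk.

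The results also identify which design choices matter. Bounding the query norm raises the exponent for leave-one-out explanations. Switching a linearized explanation from absolute to signed ranking lowers it. Reducing $k$ from $n$ to $1$ does not change the adaptive exponent once $(\alpha-1)K(s)\ge\alpha$. Hardness of extraction is not membership privacy: by Proposition 4.2, someone who already holds a record can confirm it with one query.

## 9 Related Work and Conclusions

The closest work is that of Shokri et al. (2021), from which we take the explanation model, the reconstruction goal and the idea of cancelling known points. Oksuz, Halimi and Ayday (2026) survey later attacks that use explanations. Barshan, Brunet and Dziugaite (2020) observe that high-loss points dominate influence rankings. Balle, Cherubin and Hayes (2022) reconstruct one record from a convex model when all other records are known. We know of no earlier query lower bound for reconstruction from influence explanations.

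For geometric oracles, Bhattacharyya, Kannan and Kumar (2023) show that polynomially many random linear optimization queries approximately recover the well-separated vertices of a polytope. Our first round is a random probing method of this kind. Prabhu and Woodruff (2024) and Black and So (2026) study the recovery of a hidden set from nearest-neighbor queries. The latter prove tight worst-case bounds and raise average-case complexity as an open direction. In those models, a point's score does not depend on the other hidden points.

Lemma 4.3 draws on polynomial summaries of likelihoods (Huggins, Adams and Broderick 2017) and on higher-order deletion approximations (Giordano, Jordan and Broderick 2019). The union bound over summaries is the description-length method of adaptive data analysis (Dwork et al. 2015).

Our results are asymptotic and leave three cases open. The first is non-Gaussian data. The second is $m\le n^2$, which includes the 2,000-point experiments of Shokri et al. The third is leave-one-out models stored more precisely than (1) allows. Each exact leave-one-out model imposes $n+1$ equations on the undisclosed records, so the answer there may be different. Within our setting, saturation affects every attack, and Theorem 3.1 gives the exponent at which it occurs.
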